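\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lieg}{\mathfrak{g}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}

\title[A short proof of the local trim turnpike theorem]
{A Short Proof of the Local Exponential\\ Trim Turnpike Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the exponential trim turnpike theorem
of Fla{\ss}kamp, Maslovskaya, Ober-Bl\"obaum and Wembe. Under the usual
definiteness and Kalman conditions at a steady state of the reduced problem,
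for boundary data nearly matched by that steady state and a free final group
variable, a locally optimal solution stays exponentially close to a trim away
from the ends of the horizon. In place of compactness we need only that the
adjoint operator of the trim velocity has purely imaginary spectrum. The
nonlinear turnpike theorem, which the original proof quotes, is obtained from
one inequality for the pairing of state and adjoint vector. The estimate on the
group is the length of one explicit curve. An example shows that neither
``locally optimal'' nor the restriction on the final point can be removed.
\end{abstract}

\maketitle

\section{Introduction}

An optimal control problem has the turnpike property if its solutions on a long
horizon $[0,T]$ stay near a steady state, apart from two transients at the
ends. The name comes from economics \cite{DSS}; see \cite{TZ25} for a survey.
When a Lie group $G$ acts on the problem by symmetries, the role of the steady
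state passes to a \emph{trim} \cite{FDF}, a motion along a group orbit with
constant velocity and constant control. Turnpikes of this kind were studied in
\cite{FFOSW,Tre}. Fla{\ss}kamp, Maslovskaya, Ober-Bl\"obaum and Wembe
\cite{FMOW} gave an exponential estimate for groups that need not be abelian,
and the abelian case is pursued further in \cite{Pad}.

The proof in \cite{FMOW} has two parts. On the quotient by $G$ it quotes the
nonlinear turnpike theorem of Tr\'elat and Zuazua \cite{TZ15}. On the group it
integrates an equation for the difference of two matrices and bounds the result
by compactness. Most of the work lies in the quoted theorem. Its proof in
\cite{TZ15} diagonalizes the linearized extremal system by means of two
solutions of a Riccati equation, and then analyzes a shooting problem. For
linear-quadratic problems, \cite[Section~2.3]{TZ25} replaces Riccati theory by
a direct study of the stable and unstable subspaces. Other approaches to
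nonlinear problems use invariant manifolds and the $\lambda$-lemma \cite{SZ},
an implicit function theorem in weighted function spaces \cite{GSS}, or, in
discrete time, decay of inverses of banded matrices and a contraction
\cite{PCG}.

Our goal is to prove both parts with none of these tools. We show that the
pairing $q=\langle y-\bar y,p-\bar p\rangle$ of the state and adjoint
deviations increases, over any time interval of length at least one, by a fixed
fraction of the largest squared deviation on that interval. On $[0,T]$ this
inequality says that the shooting map is expanding, which gives existence. On
unit intervals it gives exponential decay. On the group, we join the solution
to the trim by an explicit curve and measure its length. Beyond linear algebra
and basic facts on differential equations, the proof uses only the
finite-dimensional implicit and inverse function theorems.

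The result, Theorem~\ref{th:trim}, has weaker hypotheses than the theorem of
\cite{FMOW}: neither compactness nor the existence of solutions is assumed. Two
points of the original statement have to be made precise, and we read both as
in the theorem it quotes. Solutions are \emph{locally} optimal, as in
\cite[Section~3]{TZ25}, and a prescribed final point must be close to the
steady state, as in \cite[Remark~8]{TZ15}. Section~\ref{sec:sphere} shows that
the statement is false if either point is omitted.

Several ingredients are classical. The monotonicity of $q$ appears in
\cite{Roc}; it is combined with observability in \cite{PZ} and is used in
\cite[Section~2.3]{TZ25}. Increasing quadratic forms replace invariant
splittings in \cite{Lew}, and monotonicity yields solvability of
forward-backward systems in \cite{HP}. Iteration over nested intervals is used
for turnpikes in \cite{EGPZ}. The optimality argument is Mangasarian's
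\cite{Man}. Attaching the trim at time $T/2$ is the idea of \cite{FMOW}, and
our curve is the one behind Duhamel's formula. What we add is the form of the
inequality in Lemma~\ref{lem:pairing}, which survives nonlinear perturbation
and gives existence and decay together, and the intrinsic treatment of the
group variable.

Section~\ref{sec:red} sets up the reduced problem. Section~\ref{sec:turnpike}
contains the whole proof, first on the quotient and then on the group.
Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.

\section{The reduced problem}\label{sec:red}

Let $G$, with Lie algebra $\Lieg$, act freely and properly on a manifold $M$,
and let $n=\dim M/G$. In a local trivialization $x=(y,g)\in M/G\times G$, a
problem with equivariant dynamics and invariant cost has the form
\begin{equation}\label{ocp}\tag{OCP}
\begin{gathered}
\min_u\ \int_0^T f^0(y,u)\,dt,\\
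\dot y=f(y,u),\quad \dot g=g\,\xi(y,u),\quad y(0)=y_0,\quad g(0)=g_0,
\end{gathered}
\end{equation}
with a final condition on $y(T)$ alone. This is the form for which the theorem
of \cite{FMOW} is stated. Here $u\in L^\infty(0,T;\R^m)$, the maps $f$ and
$f^0$ are $C^2$, and $\xi$ is continuous with values in $\Lieg$.

The \emph{reduced problem} is obtained by deleting $g$. Each admissible pair
$(y,u)$ determines a unique $g$ on $[0,T]$, and $g$ enters neither the cost nor
the final condition. The two problems therefore have the same optimal controls.

We fix a Euclidean norm on $\Lieg$ and write $d$ for the associated
left-invariant distance on $G$. Thus a curve $\gamma$ in $G$ has length
$\int|\gamma^{-1}\dot\gamma|$.

\section{Turnpike and trim turnpike}\label{sec:turnpike}

\subsection{Static problem and boundary conditions}

Let $H(y,p,u)=\langle p,f(y,u)\rangle-f^0(y,u)$. Let $(\bar y,\bar u)$ solve
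the static problem $\min\{f^0: f=0\}$ with a normal Lagrange multiplier
$\bar p$. Then $(\bar y,\bar p,\bar u)$ is an equilibrium of the extremal
system
\begin{equation}\label{pmp}
\dot y=\nabla_pH,\qquad \dot p=-\nabla_yH,\qquad \nabla_uH=0 .
\end{equation}
We work in a chart around $\bar y$. With second derivatives taken at
$(\bar y,\bar p,\bar u)$, put
\[
A=H_{py}-H_{pu}H_{uu}^{-1}H_{uy},\qquad B=H_{pu},\qquad
W=-H_{yy}+H_{yu}H_{uu}^{-1}H_{uy}.
\]
The hypothesis of \cite{TZ15,FMOW} is
\begin{equation}\label{hyp}\tag{H}
H_{uu}<0,\qquad W>0,\qquad \operatorname{rank}(B,AB,\dots,A^{n-1}B)=n .
\end{equation}

We write the final condition as $P(y(T)-y_f)=0$, where $P$ is an orthogonal
projection of $\R^n$, and put $Q=I-P$. Including transversality, the boundary
conditions for \eqref{pmp} are
\begin{equation}\label{bc}
y(0)=y_0,\qquad P(y(T)-y_f)=0,\qquad Qp(T)=0 .
\end{equation}
The equilibrium violates them by the amount
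\[
D=|y_0-\bar y|+|P(y_f-\bar y)|+|Q\bar p| .
\]
For a free final point ($P=0$) this is the quantity $|y_0-\bar y|+|\bar p|$ of
\cite{FMOW}. For a prescribed one ($P=I$) it is $|y_0-\bar y|+|y_f-\bar y|$.

\begin{remark}
A condition $\varphi(y(T))=0$, with $\varphi$ a submersion at $\bar y$, has the
above form in a chart whose coordinates include the components of $\varphi$. A
change of chart preserves the rank condition, and alters the Hessian form of
$H(\cdot,\bar p,\cdot)$ by a term linear in $\bar p$. So it preserves
\eqref{hyp} when $\bar p$ is small enough, which is the regime of \cite{FMOW}.
\end{remark}

\begin{definition}
Let $\U$ be a neighborhood of $(\bar y,\bar u)$. An admissible trajectory is
\emph{optimal in $\U$} if it is the unique minimizer of the cost among the
admissible trajectories with $(y(t),u(t))\in\U$ for all $t$.
\end{definition}

Throughout, $\tau(t)=\min(t,T-t)$. Since
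$e^{-\mu\tau(t)}\le e^{-\mu t}+e^{-\mu(T-t)}\le 2e^{-\mu\tau(t)}$, turnpike
estimates can be written with either weight.

\subsection{Exponential turnpike on the quotient}

Write $z=(\eta,\lambda)=(y-\bar y,p-\bar p)$ and
$q(z)=\langle\eta,\lambda\rangle$. Linearizing \eqref{pmp} and eliminating the
control gives $\dot z=\Lambda z$, where
\[
\Lambda=\begin{pmatrix}A&-BH_{uu}^{-1}B^\top\\ W&-A^\top\end{pmatrix}.
\]

\begin{lemma}\label{lem:pairing}
Assume \eqref{hyp}. There are $c\in(0,\frac12)$ and $\delta>0$ such that, if
$b-a\ge1$ and a $C^1$ curve $\zeta:[a,b]\to\R^{2n}$ satisfies
$|\dot\zeta-\Lambda\zeta|\le\delta|\zeta|$, then
\begin{equation}\label{key}
q(\zeta(b))-q(\zeta(a))\ \ge\ c\,\max_{[a,b]}|\zeta|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Along a solution of $\dot z=\Lambda z$,
\[
\frac{d}{dt}q(z)=\langle W\eta,\eta\rangle
-\langle H_{uu}^{-1}B^\top\lambda,B^\top\lambda\rangle\ge0 .
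\]
If this vanishes on an interval, then $\eta=0$, $B^\top\lambda=0$ and
$\dot\lambda=-A^\top\lambda$ there, so $\lambda=0$ by the rank condition. Hence
$q$ increases strictly along nonzero solutions. By compactness there is
$c\in(0,\frac12)$ with
\[
q(e^{t_1\Lambda}v)-q(e^{t_0\Lambda}v)\ge 2c
\qquad\text{for } |v|=1,\quad t_0\le0\le t_1,\quad 1\le t_1-t_0\le2 .
\]

Now let $\zeta\not\equiv0$ be as in the statement, with $b-a\le2$. Scale it so
that $\max|\zeta|=|\zeta(s)|=1$ for some $s\in[a,b]$. Variation of constants
gives $|\zeta(t)-e^{(t-s)\Lambda}\zeta(s)|\le2\delta e^{2\|\Lambda\|}$ on
$[a,b]$. If $\delta$ is small in terms of $c$ and $\|\Lambda\|$, the values of
$q$ on these two curves differ by at most $c/2$, and \eqref{key} follows. For
$b-a>2$, cut $[a,b]$ into pieces with lengths in $[1,2]$ and add the
inequalities.
\end{proof}

\begin{theorem}[Exponential turnpike, cf.\ \cite{TZ15,TZ25}]\label{th:red}
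Assume \eqref{hyp}. There are $\eps,\mu,C>0$ and a neighborhood $\U$ of
$(\bar y,\bar u)$ such that, whenever $T\ge1$ and $D\le\eps$, problem
\eqref{pmp}--\eqref{bc} has a solution with
\begin{equation}\label{est-y}
|y(t)-\bar y|+|p(t)-\bar p|+|u(t)-\bar u|\le CD\,e^{-\mu\tau(t)},
\qquad t\in[0,T],
\end{equation}
and $(y,u)$ is optimal in $\U$ for the reduced problem.
\end{theorem}

\begin{proof}
Near the equilibrium, the implicit function theorem solves $\nabla_uH=0$ as
$u=\kappa(z)$ with $\kappa\in C^1$. Then \eqref{pmp} becomes
\begin{equation}\label{ode}
\dot z=\Lambda z+r(z),\qquad r\in C^1,\quad r(0)=0,\quad r'(0)=0 .
\end{equation}
Multiply $r$ by $\chi(z/\rho)$, where $\chi$ is a fixed smooth bump function
equal to $1$ on the unit ball. This leaves \eqref{ode} unchanged for
$|z|\le\rho$. Since $r(0)=0$ and $r'(0)=0$, for small $\rho$ the new $r$ is
$C^1$ and $\delta$-Lipschitz on all of $\R^{2n}$. Its solutions exist for all
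time, and \eqref{key} holds for the difference of any two of them. In
particular it holds for each solution, since $0$ is one.

\emph{Existence.} For a curve $z=(\eta,\lambda)$ on $[0,T]$ let
\[
\beta(z)=\bigl(\eta(0),\,P\eta(T)+Q\lambda(T)\bigr)\in\R^n\times\R^n ,
\]
and let $\|\beta(z)\|$ be the sum of the norms of the two components. Because
$q(z)=\langle P\eta+Q\lambda,\,P\lambda+Q\eta\rangle$, every curve satisfies
$q(z(T))-q(z(0))\le\|\beta(z)\|\max|z|$. So for two solutions $z,\tilde z$,
inequality \eqref{key} on $[0,T]$ gives
\begin{equation}\label{expand}
c\,\max_{[0,T]}|z-\tilde z|\le\|\beta(z)-\beta(\tilde z)\| .
\end{equation}
Consider the shooting map $z(0)\mapsto\beta(z)$, a $C^1$ map of $\R^{2n}$ to
itself. By \eqref{expand} its image is closed and its derivative is everywhere
invertible. Its image is thus also open, so the map is onto. Take the solution
with $\beta(z)=(y_0-\bar y,\,P(y_f-\bar y)-Q\bar p)$, which is \eqref{bc}. By
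\eqref{expand} with $\tilde z=0$ we have $|z|\le D/c$. For $D\le\eps:=c\rho$
the cutoff is therefore inactive, and $z$ solves \eqref{pmp} with
$u=\kappa(z)$.

\emph{Decay.} Let $E(t)=q(z(T-t))-q(z(t))$. For $0\le t\le T-1$, apply
\eqref{key} on $[t,t+1]$ and on $[T-t-1,T-t]$, and use
$|q(z)|\le\frac12|z|^2$:
\[
E(t)-E(t+1)\ge c\bigl(|z(t)|^2+|z(T-t)|^2\bigr)\ge2c\,E(t).
\]
Define $\mu$ by $e^{-2\mu}=1-2c$. As $E(0)\le(D/c)^2$, we get
$E(k)\le e^{-2\mu k}(D/c)^2$ for integers $k\in[0,T]$. Given $t$, take
$k=\max(0,\lfloor\tau(t)\rfloor-1)$. The interval $[k,T-k]$ contains $t$ and
has length at least $1$, so \eqref{key} gives
\[
c\,|z(t)|^2\le E(k)\le e^{-2\mu(\tau(t)-2)}(D/c)^2 .
\]
This proves \eqref{est-y}, since $\kappa$ is Lipschitz for $|z|\le\rho$.

\emph{Optimality.} By the Schur complement criterion, $H_{uu}<0$ and $W>0$ say
that the Hessian of $H$ in $(y,u)$ is negative definite at the equilibrium. So
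$H(\cdot,p,\cdot)$ is strictly concave on a ball $\U$ around $(\bar y,\bar u)$
for all $p$ near $\bar p$. Taking $\rho$ small from the start, we ensure that
this applies to each $p(t)$ and that $(y(t),u(t))\in\U$. If
$(\tilde y,\tilde u)$ is admissible with values in $\U$, then concavity and
\eqref{pmp} give
\begin{align*}
f^0(\tilde y,\tilde u)-f^0(y,u)
&=\langle p,\dot{\tilde y}-\dot y\rangle
-\bigl(H(\tilde y,p,\tilde u)-H(y,p,u)\bigr)\\
&\ge\langle p,\dot{\tilde y}-\dot y\rangle+\langle\dot p,\tilde y-y\rangle
=\frac{d}{dt}\langle p,\tilde y-y\rangle ,
\end{align*}
with equality only where $(\tilde y,\tilde u)=(y,u)$. The last term has
integral zero, because $\tilde y(0)=y(0)$, $P(\tilde y(T)-y(T))=0$ and
$Qp(T)=0$.
\end{proof}

\subsection{Trim turnpike for the full problem}

Let $\bar\xi=\xi(\bar y,\bar u)$ be the trim velocity.

\begin{theorem}[Exponential trim turnpike]\label{th:trim}
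Assume that
\begin{enumerate}
\item condition \eqref{hyp} holds;
\item $\xi$ is Lipschitz near $(\bar y,\bar u)$;
\item all eigenvalues of $\ad_{\bar\xi}$ have zero real part.
\end{enumerate}
There are $\eps,\mu,C>0$ and a neighborhood $\U$ of $(\bar y,\bar u)$ with the
following property. Whenever $T\ge1$, $g_0\in G$ and $D\le\eps$, problem
\eqref{ocp} has a trajectory $(y,g,u)$ that is optimal in $\U$, with an adjoint
vector $p$ satisfying \eqref{pmp}--\eqref{bc}, such that \eqref{est-y} holds
and
\begin{equation}\label{est-g}
d\bigl(g(t),\bar g(t)\bigr)\le CD\,e^{-\mu\tau(t)},\qquad t\in[0,T].
\end{equation}
Here $\bar g$ is the trim
$\bar g(t)=g(T/2)\exp\bigl((t-T/2)\bar\xi\bigr)$.
\end{theorem}

\begin{proof}
Take $(y,p,u)$ from Theorem~\ref{th:red}, with $\eps$ so small that
assumption~(2) applies along it. Then
$|\xi(y(s),u(s))-\bar\xi|\le C_1De^{-\mu\tau(s)}$. By assumption~(3),
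$\Ad_{\exp(s\bar\xi)}=e^{s\ad_{\bar\xi}}$ grows at most polynomially, so its
norm is at most $Ke^{\mu|s|/2}$ for some $K$. Fix $t$. As $s$ runs from $T/2$
to $t$, the curve
\[
\gamma(s)=g(s)\exp\bigl((t-s)\bar\xi\bigr)
\]
runs from $\bar g(t)$ to $g(t)$, with velocity
\[
\gamma^{-1}\dot\gamma
=\Ad_{\exp((s-t)\bar\xi)}\bigl(\xi(y(s),u(s))-\bar\xi\bigr).
\]
For these $s$ we have $\tau(s)=\tau(t)+|s-t|$. The length of $\gamma$ is
therefore at most
\[
KC_1D\,e^{-\mu\tau(t)}\int_0^\infty e^{-\mu\sigma/2}\,d\sigma
=\frac{2KC_1}{\mu}\,D\,e^{-\mu\tau(t)} .\qedhere
\]
\end{proof}

\begin{remark}[The hypotheses and the norm of \cite{FMOW}]
The theorem in \cite[Section~3.4]{FMOW} assumes (1), a global form of (2), the
existence of solutions, and the compactness of $M/G$ and of the adjoint bundle
$(M\times\Lieg)/G$. Taken literally, the last condition forces $\Lieg=0$, and
then (3) is trivial. Its purpose there is to bound the matrices $g(t)$ and
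$e^{t\bar\xi}$, $t\in\R$, uniformly in $T$, as one can when $G$ is a compact
matrix group.

Such bounds make $\Ad_{\exp(t\bar\xi)}$ bounded, so they imply (3). They also
make the curve $\gamma$ bounded. Since
$\|\dot\gamma\|\le\|\gamma\|\,\|\gamma^{-1}\dot\gamma\|$, the proof then gives
\eqref{est-g} in the matrix norm $\|g(t)-\bar g(t)\|$ used in \cite{FMOW}. So
both readings are covered. Assumption~(3) also holds for every abelian or
nilpotent group and for $SE(2)$ and $SE(3)$.
\end{remark}

\begin{remark}
The proof of \eqref{est-g} uses only the decay of $\xi(y,u)-\bar\xi$. So if (3)
holds and $\xi$ is globally Lipschitz, then \emph{every} family of trajectories
with an exponential turnpike estimate for $(y,u)$ has one for $g$, at the same
rate. This includes global minimizers and distant boundary data whenever the
reduced estimate is known for them.
\end{remark}

\section{Examples}\label{sec:ex}

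The first two examples come from \cite{FMOW}; in both the quotient is not
compact. The third shows why the theorem has to be local.

\subsection{Kepler problem}

Here $G=S^1$, $y=(s,v_s,v_\theta)$ with $s>0$, and, with constants $k,m_2>0$,
\[
\dot s=v_s,\quad \dot v_s=sv_\theta^2-\frac{k}{s^2}+\frac{u_s}{m_2},\quad
\dot v_\theta=-\frac{2v_sv_\theta}{s}+\frac{u_\theta}{m_2s^2},\quad
\dot\theta=v_\theta .
\]
Take $\bar y=(\bar s,0,\sqrt{k/\bar s^3})$ and
$f^0=\frac12(|y-\bar y|^2+|u|^2)$. Then $\bar u=0$, $\bar p=0$, $H_{uu}=-I$ and
$W=I$. The range of $B$ is the $(v_s,v_\theta)$-plane, and the equation
$\dot s=v_s$ supplies the third direction in the rank condition. For small $D$,
Theorem~\ref{th:trim} gives a locally optimal solution whose turnpike is a
circular orbit.

\subsection{Rigid body problem}

Here $G=SO(3)$, the reduced state is the angular velocity $\Omega$, and
$\mathbb I\dot\Omega=\mathbb I\Omega\times\Omega+u$,
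$\dot R=R\widehat\Omega$, where $\mathbb I$ is the inertia matrix. Take
$\bar\Omega$ along a principal axis and
$f^0=\frac12(|\Omega-\bar\Omega|^2+|u|^2)$. Again $\bar u=0$, $\bar p=0$,
$H_{uu}=-I$ and $W=I$, and now $B=\mathbb I^{-1}$ is invertible. Moreover $H$
is quadratic in $(\Omega,u)$ with Hessian $-I+O(|p|)$, so the optimality step
works with $\U=\R^6$. For small $D$, the trajectory of Theorem~\ref{th:trim} is
thus the unique global minimizer.

\subsection{A problem on the sphere}\label{sec:sphere}

Let $G$ be trivial, $M=S^2\subset\R^3$, $u\in\R^3$, and
\[
\dot y=(u+2e_3)\times y,\qquad f^0=\tfrac12|u|^2+V(y_3),\qquad
V(s)=(1-s)(2s^2-1).
\]
At a steady state $|u|\ge|u\times y|=2|e_3\times y|$, so
\[
f^0\ge 2(1-y_3^2)+V(y_3)=(1-y_3)(2y_3^2+2y_3+1).
\]
The last factor is positive. Hence the static problem has the unique solution
$(\bar y,\bar u)=(e_3,0)$. In the chart $(y_1,y_2)$ we find $\bar p=0$,
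$H_{uu}=-I$, $W=I$, and $B$ is onto. Eliminating $u$ leaves the Lagrangian
$\frac12|\dot y-2e_3\times y|^2+V(y_3)$ on a compact manifold, so smooth
minimizers exist for all $T$ and all end points by Tonelli's theorem. Thus every
hypothesis of the theorem in \cite{FMOW} holds literally. We take $y_0=e_3$, so
that $|y_0-\bar y|+|\bar p|=0$, and consider the estimate
\begin{equation}\label{est-s}
|y(t)-e_3|+|u(t)|\le Ce^{-\mu\tau(t)}
\end{equation}
with any constants $C,\mu>0$ independent of $T$.

\emph{Global minimizers violate \eqref{est-s}.} Let $y_f=e_3$, or let the final
point be free. One can reach the equator in unit time, drift along it with $u=0$
at running cost $V(0)=-1$, and return in unit time. This costs $-T+O(1)$. On
the other hand $f^0\ge-|y-e_3|$, so a trajectory satisfying \eqref{est-s} costs
at least $-2C/\mu$. For large $T$ it is not a global minimizer.

\emph{For a distant final point, all extremals violate \eqref{est-s}.} Let
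$y_f$ lie on the equator. Along a solution of \eqref{pmp} we have $u=y\times p$
and $H=\frac12|u|^2+2u_3-V(y_3)$. The Hamiltonian is conserved. So is
$u_3=\langle p,e_3\times y\rangle$, the momentum of the rotations about $e_3$.
Hence $\frac12|u|^2-V(y_3)$ is constant, and its value at $t=T$ is at least
$1$. Under \eqref{est-s} its value at $t=T/2$ would tend to $0$ as
$T\to\infty$, a contradiction.

\section{Conclusion}\label{sec:concl}

Under \eqref{hyp} and for small $D$, the single inequality \eqref{key} gives
both the existence of an extremal near the steady state and its exponential
turnpike estimate. Concavity of the Hamiltonian makes this extremal locally
optimal. When $\xi$ is Lipschitz and $\ad_{\bar\xi}$ has purely imaginary
spectrum, the length of one curve carries the estimate to the group with no
loss of rate. As in \cite{FMOW}, the final value of $g$ is free. If it is
prescribed, the adjoint vector of $g$ need not vanish and enters the reduced
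extremal system. We do not treat that case.

\end{document}
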